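\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\I}{\mathscr{I}}
\newcommand{\K}{\mathscr{K}}

\title{Unfaithful Probability Distributions in Binary Causal Directed Acyclic Graphs of Any Size and In-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability distribution can be Markov to a directed acyclic graph (DAG) and yet have a conditional independence structure that no DAG represents. Liu (2025) listed such unfaithful structures for three binary variables. In this paper they are counted for $n$ binary variables with at most $d$ parents each. For all $2\le d\le n-1$, the binary logarithm of their number has order $2^d(n-d)^2$. It is asymptotically equal to $2^d(n-d)^2$ when $d$ and $(n-d)/\log n$ tend to infinity. Both conclusions also hold for strictly positive distributions. For fixed $d$ the logarithm lies asymptotically between $(2^d-1)n^2$ and $2^dn^2$. In addition, the structures in which every independence concerns one cause and one outcome are completely classified, for any number of binary covariates.
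\end{abstract}

\section{Introduction}

Constraint-based causal discovery reads a directed acyclic graph (DAG) from the conditional independences of a distribution. It relies on faithfulness, the assumption that these independences are exactly the d-separations of the graph \citep{Pearl,SGS}. Unfaithful parameters have Lebesgue measure zero \citep{Meek}, and the distributions that are faithful to some graph have been characterized \citep{Sadeghi}. These results do not say in how many different ways faithfulness can fail.

\citet[Theorem 3]{Liu} studies this question for a binary triple, by listing the combinations of several independences and sorting them into faithful and unfaithful ones. For four variables, the discrete structures were determined in work concluded by \citet{Matus99}. \citet{Simecek} has recently shown that exactly 3883 of them are binary and 2045 are positive binary. For any number of binary variables, \citet{Matus18} characterizes the patterns of statements with at most one conditioning variable. \citet{Becker} show that a positive binary distribution that factorizes over a tree is faithful to a forest. \citet{Studeny} shows that there are $2^{2^{\Omega(n)}}$ discrete structures on $n$ variables when no graph restricts the distribution. \citet[Conjecture 5.1]{Boege} conjectures a lower bound $2^{2^{\Omega(n^\varepsilon)}}$, for some $\varepsilon>0$, for those that also satisfy the intersection and composition properties.

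This paper extends the enumeration of unfaithful structures from the triple to $n$ binary variables with at most $d$ parents each, the triple being the case $(n,d)=(3,2)$. The main result is that their number is
\[
2^{\Theta(2^d(n-d)^2)}\qquad(2\le d\le n-1),
\]
and that the constant in the exponent tends to $1$ when $d$ and $(n-d)/\log n$ tend to infinity. Thus two parents per vertex already give $2^{\Theta(n^2)}$ unfaithful structures, against $2^{O(n\log n)}$ faithful ones. We know of no earlier matching bounds for networks of bounded in-degree. We also give an exact classification, for every $n$, of the binary structures whose statements all concern a single pair of variables. It implies Boege's conjecture with $\varepsilon=1$.

In \S2 the notation and lemmas are collected and the upper bound is proved. In \S3 two families of unfaithful distributions are constructed. In \S4 the main theorem is stated and proved. Consequences and remaining questions are discussed in \S5.

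\section{The binary causal DAG on $n$ vertices}

Let $X_1,\dots,X_n$ be two-valued random variables with joint distribution $P$. We call $P$ positive if all $2^n$ probabilities are nonzero. Write $[m]=\{1,\dots,m\}$, and let $\log$ have base $2$.

A \emph{statement} has the form $X_i\ci X_j\mid X_K$, where $\{i,j\}$ is an unordered pair and $K\subseteq[n]\setminus\{i,j\}$. It holds if, for every value $x_K$, the $2\times2$ table $P(x_i,x_j,x_K)$ has determinant zero. The set $\I(P)$ of statements that hold is the \emph{structure} of $P$. Every conditional independence between disjoint groups of variables is a conjunction of such statements, so $\I(P)$ determines all of them \citep{Studeny}.

For a DAG $G$ on these variables, let $\I_G$ be the set of statements given by d-separation. Two vertices are nonadjacent exactly when some set d-separates them. The distribution $P$ is \emph{Markov} to $G$ if
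\[
P(x_1,\dots,x_n)=\prod_{i=1}^nP\{x_i\mid pa_G(x_i)\},
\]
and then $\I_G\subseteq\I(P)$. It is \emph{faithful} to $G$ if $\I_G=\I(P)$. We call a structure faithful if it equals $\I_{G'}$ for some DAG $G'$ on the $n$ variables, and \emph{unfaithful} otherwise.

For $2\le d\le n-1$, put $t=n-d$ and define the following numbers.
\begin{itemize}
\item $N(n,d)$ is the number of structures of binary distributions that are Markov to some DAG of in-degree at most $d$.
\item $U(n,d)$ is the number of these structures that are unfaithful.
\item $U_+(n,d)$ is defined like $U(n,d)$, using positive distributions only.
\end{itemize}

For three variables the answer is known: $N(3,2)=19$, $U(3,2)=8$ and $U_+(3,2)=4$. The eight unfaithful structures consist of two or three marginal statements, or of two or three conditional statements. They are the sets $\I_{I:1},\dots,\I_{I:8}$ of \citet{Liu}.\footnote{\citet{Liu} regards a statement as undefined when a conditioning event is null; we use the usual convention. Some other parts of Theorem 3 there need correction. For instance, $\{X\ci Y,\ X\ci Y\mid Z,\ X\ci Z\mid Y\}$ does not imply mutual independence, since $X$ may be independent of a dependent pair $(Y,Z)$. No result of that paper is used below.}

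Three published results will be used.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(1)] \citep{RBG} Let $f_1,\dots,f_M$ be real polynomials of degree at most $\Delta$ in $D$ variables. As $\theta$ ranges over $\mathbb R^D$, the set $\{i:f_i(\theta)=0\}$ takes at most $\binom{M\Delta+D}{D}$ values.
\item[(2)] (B\'ezout's inequality; \citealp{Heintz}) Let $C\subseteq\mathbb C^D$ be an irreducible variety, and let $f$ be a polynomial of degree at most $\Delta$ that does not vanish identically on $C$. The irreducible components of $C\cap\{f=0\}$ have smaller dimension than $C$, and their degrees sum to at most $\Delta\deg C$.
\item[(3)] \citep{Odlyzko} Fix $0<\alpha<1$ and put $p=\lfloor\alpha m\rfloor$. Let $v_1,\dots,v_p$ be independent and uniform in $\{-1,1\}^m$. With probability tending to $1$ as $m\to\infty$, the only vectors of $\{-1,1\}^m$ in their real span are $\pm v_1,\dots,\pm v_p$.
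\end{enumerate}
\end{lemma}

The graphs and the faithful structures are few on the scale of this paper.

\begin{lemma}\label{few}
There are at most $n^{dn}$ DAGs of in-degree at most $d$ on $n$ vertices, and
\[
N(n,d)-U(n,d)\le(3n)^{dn}.
\]
Moreover, $dn\log(3n)=o(2^dt^2)$ as $n\to\infty$, uniformly in $d$.
\end{lemma}

\begin{proof}
Each vertex has at most $n^d$ possible parent sets. Suppose that $P$ is Markov to such a DAG $G$ and faithful to $G'$. Then $\I_G\subseteq\I_{G'}$, so a pair that is nonadjacent in $G$ is nonadjacent in $G'$. Hence $G'$ arises by keeping, reversing or deleting each of the at most $dn$ edges of $G$. This gives the second bound. Finally $n=t+d\le t(d+1)$, so
\[
\frac{dn\log(3n)}{2^dt^2}\le\frac{d(d+1)^2}{2^d}\cdot\frac{\log(3n)}n,
\]
and the first factor on the right is bounded.
\end{proof}

For $B\subseteq[m]$, define a linear form on $\mathbb R^{m+1}$ by
\[
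L_B(y)=y_0-\sum_{l\in B}y_l,\qquad y=(y_0,\dots,y_m).
\]
A \emph{subset-sum family} is a family $F(a)=\{B\subseteq[m]:L_B(a)=0\}$, where $a_0$ is real and $a_1,\dots,a_m>0$. Let $h(m)$ be the number of distinct subset-sum families. The next lemma uses standard arguments from the counting of threshold functions. The use of Odlyzko's theorem for such counts is due to \citet{Zuev}.

\begin{lemma}\label{sums}
For all $m\ge0$ one has $\log h(m)\ge\max\{1,\lfloor m^2/4\rfloor\}$. As $m\to\infty$, one has $\log h(m)\ge(1-o(1))m^2$.
\end{lemma}

\begin{proof}
The choices $a_0=-1$ and $a_0=0$ give two different families. Next put $s=\lfloor m/2\rfloor$, $a_0=2^s$ and $a_l=2^{l-1}$ for $1\le l\le s$. Choose $a_l\in[2^s]$ freely for $l>s$. For each $l>s$, exactly one $B\subseteq[s]$ satisfies $B\cup\{l\}\in F(a)$, and this $B$ determines $a_l$. Hence $\log h(m)\ge s(m-s)=\lfloor m^2/4\rfloor$.

Now fix $0<\alpha<1$ and take $v_1,\dots,v_p$ as in Lemma \ref{tools}(3), with span $S$. The probability that some $\pm v_j$ differs from $v_1$ in exactly one coordinate is at most $2pm2^{-m}$. So for large $m$, at least $2^{mp-1}$ tuples avoid this event and satisfy $S\cap\{-1,1\}^m=\{\pm v_1,\dots,\pm v_p\}$.

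For such a tuple $S$ contains no coordinate vector, since otherwise it would contain $v_1$ with one sign changed. A real vector space is not a finite union of proper subspaces. Therefore some $b\in S^\perp$ has all coordinates nonzero and is orthogonal to no sign vector outside $S$. Put $a_l=|b_l|$ and $a_0=\frac12\sum_l|b_l|$. A sign vector $v$ is orthogonal to $b$ exactly when $\{l:v_lb_l>0\}\in F(a)$. Thus $F(a)$ and the signs of $b$ determine the set $\{\pm v_1,\dots,\pm v_p\}$, which arises from at most $(2p)^p$ tuples. It follows that
\[
h(m)\,2^m(2p)^p\ge2^{mp-1}.
\]
So $\log h(m)\ge(\alpha-o(1))m^2$ for every $\alpha<1$.
\end{proof}

The following theorem gives two upper bounds. The first counts zero patterns, as \citet{Nelson} did for representable matroids. The second removes the term $\log n$, which matters when $d$ is close to $n$. Its proof combines degree counting \citep{Heintz}, elementary imsets \citep{Studeny} and a greedy selection in the manner of \citet{KW}.

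\begin{theorem}\label{upper}
Let $G$ be a DAG on $n$ vertices with in-degree at most $d$. Let $N_G$ be the number of structures of binary distributions that are Markov to $G$. Then
\[
\log N_G\le2^d(t+1)\min\{t+1+2\log n,\ 6(t+2)\}.
\]
\end{theorem}

\begin{proof}
Order the vertices topologically. A distribution that is Markov to $G$ is specified by the $2^d$ joint probabilities of the first $d$ variables, together with at most $2^d$ conditional probabilities for each of the other $t$ variables. Collect these numbers in a vector $\theta\in\mathbb R^D$, where $D=2^d(t+1)$, adding unused coordinates if necessary. Every marginal probability is a polynomial in $\theta$ of degree at most $t+1$.

For a statement $\sigma$, let $f_\sigma$ be the sum of the squares of its determinants. It has degree at most $\Delta=4(t+1)$, and $\sigma$ holds exactly when $f_\sigma(\theta)=0$.

There are $M=n(n-1)2^{n-3}$ statements, so $M\Delta/D=n(n-1)2^{t-1}$. Lemma \ref{tools}(1) gives
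\[
N_G\le\{e(1+M\Delta/D)\}^D\le(n^22^{t+1})^D,
\]
which is the first bound.

For the second bound, fix a linear order of all statements. To each set $J$ of statements we attach a rooted tree $\mathscr T(J)$ of irreducible varieties, with root $\mathbb C^D$. A node $C$ is a leaf if $f_\sigma$ vanishes identically on $C$ for every $\sigma\in J$. Otherwise take the first $\sigma\in J$ for which this fails, and let the children of $C$ be the irreducible components of $C\cap\{f_\sigma=0\}$. By Lemma \ref{tools}(2), the tree has depth at most $D$, and the degrees of its nodes at depth $r$ sum to at most $\Delta^r$. So it has at most $2\Delta^D$ nodes.

Let $P$ have parameter $\theta$. In $\mathscr T(\I(P))$, descend from the root through nodes that contain $\theta$, until a node $C$ is reached on which all $f_\sigma$ with $\sigma\in\I(P)$ vanish. This is possible because all these polynomials vanish at $\theta$. Since $\theta\in C$,
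\begin{equation}\label{recover}
\I(P)=\{\sigma:f_\sigma\text{ vanishes identically on }C\}.
\end{equation}
Let $\sigma_1,\dots,\sigma_r$, with $r\le D$, be the statements used in the descent. We shall show that a single integer vector can replace this list.

For a binary distribution $Q$, let $H_Q$ be the vector of the entropies of its $2^n$ marginals. Write $e_K$, $K\subseteq[n]$, for the coordinate vectors. For $\sigma=(X_i\ci X_j\mid X_K)$ put
\[
w_\sigma=e_{K\cup\{i\}}+e_{K\cup\{j\}}-e_{K\cup\{i,j\}}-e_K.
\]
Then $\langle w_\sigma,H_Q\rangle$ is a conditional mutual information. It is nonnegative, and it is zero exactly when $\sigma\in\I(Q)$. Put $w=w_{\sigma_1}+\dots+w_{\sigma_r}$. Let $J(w)$ be the set of statements that hold for every binary $Q$ with $\langle w,H_Q\rangle=0$. This set depends only on $w$, and
\[
\{\sigma_1,\dots,\sigma_r\}\subseteq J(w)\subseteq\I(P).
\]
The first inclusion follows from nonnegativity, and the second from $\langle w,H_P\rangle=0$.

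At each step of the descent, the statement used is the first one in $\I(P)$ whose polynomial does not vanish identically on the current node. By the two inclusions, it is also the first such statement in $J(w)$. Hence $C$ is a node of $\mathscr T(J(w))$. By \eqref{recover}, at most $2\Delta^D$ structures give the same vector $w$.

Finally, $w$ is a difference of two nonnegative integer vectors, each with coordinate sum at most $2D$. Since $2^n/(2D)\le2^{t-1}$, the number of possible $w$ is at most
\[
\binom{2^n+2D}{2D}^2\le\{e(1+2^{t-1})\}^{4D}\le2^{4D(t+2)}.
\]
As $\Delta\le2^{t+2}$, we obtain $N_G\le2\cdot2^{5D(t+2)}\le2^{6D(t+2)}$.
\end{proof}

\section{Unfaithful probability distributions in binary DAGs}

A statement with $k$ conditioning variables imposes $2^k$ equations, which is the obstacle to prescribing many statements at once. In both examples below, the outcome $Y$ has conditional mean zero unless all conditioning variables equal $1$, and $XY$ always has conditional mean zero. Then all but one of the $2^k$ equations hold automatically.

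The variables $X$ and $Y$ take values in $\{-1,1\}$. Since they are binary, their conditional independence is equivalent to the vanishing of their conditional covariance. A vector $u$ of zeros and ones is identified with the set of positions of its ones.

\begin{example}\label{dense}
Let $Z=(Z_1,\dots,Z_m)$ take values in $\{0,1\}^m$, where $m\ge1$. Let $\delta(u)=1$ if $u=[m]$, and $\delta(u)=0$ otherwise. Put $\pi(u)=\{1+\delta(u)\}/(2^m+1)$. For a real function $g$ on $\{0,1\}^m$, define
\[
P(X=x,Y=y,Z=u)=\tfrac14\pi(u)\{1+\varepsilon xg(u)+\varepsilon y\delta(u)\}.
\]
For small $\varepsilon>0$ this is a positive distribution, and
\[
\operatorname{Cov}(X,Y\mid Z_K)=-\varepsilon^2E_\pi(g\mid Z_K)\,E_\pi(\delta\mid Z_K).
\]
The last factor is nonzero exactly when every coordinate of $Z_K$ equals $1$. Therefore
\begin{equation}\label{gamma}
X\ci Y\mid Z_K\iff\gamma(K)=0,\qquad\text{where }\gamma(K)=\sum_{u\supseteq K}\pi(u)g(u).
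\end{equation}
\end{example}

By M\"obius inversion, the linear map $g\mapsto\gamma$ is a bijection. So the sets that make $X$ and $Y$ independent can form any family at all. The next theorem determines when this can happen with no other independence present.

\begin{theorem}\label{pair}
Let $\K$ be a family of subsets of $[m]$, and put $\I_\K=\{X\ci Y\mid Z_K:K\in\K\}$. The following are equivalent.
\begin{enumerate}
\item[(1)] $\I_\K$ is the structure of a binary distribution of $(X,Y,Z_1,\dots,Z_m)$.
\item[(2)] $\I_\K$ is the structure of a positive binary distribution of these variables.
\item[(3)] $\K$ does not contain both the empty set and a singleton.
\end{enumerate}
There are $2^{2^m-1}+2^{2^m-m-1}$ such families. The structure $\I_\K$ is faithful if and only if $|\K|\le1$.
\end{theorem}

\begin{proof}
Clearly (2) implies (1). That (1) implies (3) is the known weak transitivity of binary variables \citep[see][Lemma 3]{Simecek}. Indeed, $X\ci Y\mid Z_a$ gives
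\[
\operatorname{Cov}(X,Y)\operatorname{Var}(Z_a)=\operatorname{Cov}(X,Z_a)\operatorname{Cov}(Y,Z_a).
\]
If also $X\ci Y$, then $X\ci Z_a$ or $Y\ci Z_a$, and neither statement belongs to $\I_\K$.

Assume (3). In Example \ref{dense}, let $\mathscr L$ be the vector space of functions $g$ for which $\gamma$ vanishes on $\K$. We seek $g\in\mathscr L$ such that
\begin{enumerate}
\item[(a)] $\gamma(K)\ne0$ for every $K\notin\K$;
\item[(b)] $E_\pi(g\mid Z_K=0,Z_a=0)\ne E_\pi(g\mid Z_K=0,Z_a=1)$ for all $a\in[m]$ and $K\subseteq[m]\setminus\{a\}$.
\end{enumerate}
Each of these finitely many requirements excludes the kernel of a linear functional. So it suffices to satisfy each one separately in $\mathscr L$. For (a), this follows from M\"obius inversion. For (b), there are two cases.
\begin{itemize}
\item If $\emptyset\notin\K$, let $\pi g$ equal $1$ at $u=\emptyset$ and $0$ elsewhere. Then $\gamma$ is nonzero only at $\emptyset$. The two means in (b) are positive and zero, respectively.
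\item If $\emptyset\in\K$, then $\{a\}\notin\K$. Let $\pi g$ equal $1$ at $\{a\}$, $-1$ at $\emptyset$ and $0$ elsewhere. Then $\gamma$ is nonzero only at $\{a\}$. The two means are negative and positive, respectively.
\end{itemize}

Fix $g\in\mathscr L$ satisfying (a) and (b). By \eqref{gamma}, the statements about the pair $\{X,Y\}$ that hold are exactly those of $\I_\K$. We check that all other statements fail for small $\varepsilon>0$.

The table of $\pi$ for $(Z_a,Z_b)$ at $Z_K=1$ has three equal positive entries and one larger entry. Its determinant is nonzero. At $\varepsilon=0$, the pair $(X,Y)$ is uniform and independent of $Z$. Hence every statement about $\{Z_a,Z_b\}$ fails at $\varepsilon=0$, whether or not $X$ or $Y$ is in the conditioning set. By continuity it fails for small $\varepsilon$.

For $S=K\cup\{a\}$ with $a\notin K$, one has
\[
\frac{E(X\mid Z_S)}\varepsilon=E_\pi(g\mid Z_S),\qquad
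\frac{E(X\mid Z_S,Y)}\varepsilon=\frac{E_\pi(g\mid Z_S)}{1+\varepsilon YE_\pi(\delta\mid Z_S)}.
\]
By (b), for small $\varepsilon$ both expressions depend on $Z_a$ when $Z_K=0$. So every statement about $\{X,Z_a\}$ fails. The same formulas hold with $(X,g)$ and $(Y,\delta)$ exchanged, and $E_\pi(\delta\mid Z_S)$ depends on $Z_a$ when $Z_K=1$. So every statement about $\{Y,Z_a\}$ fails. This proves (2).

Among the families in (3), $2^{2^m-1}$ omit the empty set and $2^{2^m-m-1}$ contain it.

If $\I_\K=\I_G$, then every pair other than $\{X,Y\}$ is adjacent in $G$. So each $Z_a$ lies on a path $X-Z_a-Y$. A set that d-separates $X$ and $Y$ must contain $Z_a$ exactly when $Z_a$ is not a collider on this path. Hence $|\K|\le1$.

Conversely, a complete DAG represents the empty family. For $\K=\{K\}$, take a complete DAG ordered as $Z_K,X,Y$ followed by the other vertices, and delete the edge $X\to Y$. Then $Z_K$ is the parent set of $Y$ and d-separates it from $X$. By the preceding paragraph no other set does.
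\end{proof}

The premises of the intersection property are $X_i\ci X_j\mid X_{K\cup\{k\}}$ and $X_i\ci X_k\mid X_{K\cup\{j\}}$. Those of the composition property are $X_i\ci X_j\mid X_K$ and $X_i\ci X_k\mid X_K$. In each case two different pairs occur, so $\I_\K$ has both properties vacuously. Hence at least $2^{2^{n-2}-1}$ compositional graphoids on $n\ge3$ variables have positive binary representations. This proves Conjecture 5.1 of \citet{Boege}.

Example \ref{dense} places no bound on the in-degree, and each of its parameters decides only one statement. The next example has in-degree $d$. Each of its adjustable parameters will contribute about $m$ bits to the structure.

\begin{example}\label{sparse}
Let $d\ge2$, $m\ge0$ and $\rho\in\{\frac12,1\}$. For each $u\subseteq[d]$, choose a vector $y(u)=(y_0(u),\dots,y_m(u))$ such that
\begin{equation}\label{admissible}
y([d])=0,\qquad |y_0(u)|<\ln2\ \text{ and }\ y_1(u),\dots,y_m(u)>0\quad\text{for }u\ne[d].
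\end{equation}
Define a network as follows.
\begin{itemize}
\item $Z_1,\dots,Z_d\in\{0,1\}$ are independent and uniform, and have no parents.
\item Each of $W_1,\dots,W_m\in\{0,1\}$ has parents $Z$, and $P(W_l=1\mid Z=u)=\rho e^{-y_l(u)}$.
\item $X$ has parents $Z$, and $E(X\mid Z=u)=g(u)=\frac12(-1)^{d-|u|}e^{y_0(u)}$.
\item $R_0\in\{-1,1\}$ has parents $Z$, and $E(R_0\mid Z)=\frac12\mathbf1\{Z=[d]\}$.
\item If $\rho=1$, put $k=0$. If $\rho=\frac12$, split $[m]$ into $k=\lceil m/(d-1)\rceil$ blocks $B_1,\dots,B_k$ of size at most $d-1$. For $1\le j\le k$, the variable $R_j\in\{-1,1\}$ has parents $R_{j-1}$ and $W_{B_j}$, and
\[
E(R_j\mid R_{j-1},W_{B_j})=\tfrac12R_{j-1}\prod_{l\in B_j}W_l.
\]
\item $Y$ has parents $X$ and $R_k$, and $E(Y\mid X,R_k)=\frac14R_k(2-X)$.
\end{itemize}
The DAG has $d+m+k+3$ vertices and in-degree at most $d$, and it does not depend on $y$. The distribution is positive when $\rho=\frac12$.

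Let $\mathcal E$ be the event that all $Z_i$ and all $W_l$ equal $1$. It has positive probability. For both values of $\rho$,
\[
E(R_k\mid Z,W)=2^{-k-1}\mathbf1_{\mathcal E}\quad\text{almost surely}.
\]
For $\rho=\frac12$ this follows along the chain $R_0,\dots,R_k$. For $\rho=1$ it holds because $Z=[d]$ forces every $W_l$ to equal $1$. Given $(Z,W)$, the variables $X$ and $R_k$ are independent, and $X$ has mean $g(Z)$. Since $g(Z)=\frac12$ on $\mathcal E$,
\begin{align*}
E(Y\mid Z,W)&=2^{-k-3}\mathbf1_{\mathcal E}\{2-g(Z)\}=3\cdot2^{-k-4}\mathbf1_{\mathcal E},\\
E(XY\mid Z,W)&=2^{-k-3}\mathbf1_{\mathcal E}\{2g(Z)-1\}=0.
\end{align*}
Hence, for $A\subseteq[d]$ and $B\subseteq[m]$,
\[
\operatorname{Cov}(X,Y\mid Z_A,W_B)=-3\cdot2^{-k-4}\,E(X\mid Z_A,W_B)\,P(\mathcal E\mid Z_A,W_B).
\]
The last factor is nonzero exactly when all conditioning variables equal $1$. Also
\[
E\big(X\mathbf1\{Z_A=1,W_B=1\}\big)=2^{-d-1}\rho^{|B|}\sum_{u\supseteq A}(-1)^{d-|u|}e^{L_B(y(u))}.
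\]
We conclude that
\begin{equation}\label{criterion}
X\ci Y\mid(Z_A,W_B)\iff\sum_{u\supseteq A}(-1)^{|u|-|A|}e^{L_B(y(u))}=0.
\end{equation}
\end{example}

The equations in \eqref{criterion} are triangular in $A$. This allows a separate subset-sum family to be recorded for each proper subset $A$ of $[d]$.

\begin{theorem}\label{lower}
For each $\rho\in\{\frac12,1\}$, the distributions of Example \ref{sparse} have at least $h(m)^{2^d-1}$ different structures.
\end{theorem}

\begin{proof}
For each $A\subsetneq[d]$, choose any subset-sum family $F_A=F(a^A)$. We construct a distribution whose structure determines every $F_A$.

Choose $F_A^0\subseteq F_A$ so that the forms $L_B$, $B\in F_A^0$, are a basis of the span of the forms $L_B$, $B\in F_A$. These forms are linearly independent. So the map $z\mapsto(L_B(z))_{B\in F_A^0}$ has a linear right inverse $\Lambda_A$, which we fix. If $F_A$ is empty, take $\Lambda_A=0$.

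Let $\varepsilon>0$ tend to zero, with all the preceding choices fixed. Put $y([d])=0$. We define the other $y(A)$ in order of decreasing $|A|$, so that $y(A)=O(\varepsilon^{|A|+1})$. Suppose that $y(u)$ has been defined for all $u\supsetneq A$. For $B\subseteq[m]$ put
\[
c_A(B)=\ln\Big\{\sum_{u\supsetneq A}(-1)^{|u|-|A|+1}e^{L_B(y(u))}\Big\}.
\]
Since $A\ne[d]$, the signs in this sum add up to $1$. Every exponent is $O(\varepsilon^{|A|+2})$. So $c_A(B)$ is defined for small $\varepsilon$, and $c_A(B)=O(\varepsilon^{|A|+2})$. Now set
\[
y(A)=\varepsilon^{|A|+1}a^A+\Lambda_A\big((c_A(B))_{B\in F_A^0}\big)
=\varepsilon^{|A|+1}a^A+O(\varepsilon^{|A|+2}).
\]
This completes the recursion. Because $a^A_1,\dots,a^A_m>0$, condition \eqref{admissible} holds for small $\varepsilon$.

Let $S_A=\{B:X\ci Y\mid(Z_A,W_B)\}$. By \eqref{criterion}, $B\in S_A$ exactly when $L_B(y(A))=c_A(B)$. For $B\in F_A^0$ this equality holds by construction, since $L_B(a^A)=0$. For $B\notin F_A$,
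\[
L_B(y(A))-c_A(B)=\varepsilon^{|A|+1}L_B(a^A)+O(\varepsilon^{|A|+2}),
\]
which is nonzero for small $\varepsilon$. There are finitely many pairs $(A,B)$. So one value of $\varepsilon$ gives
\[
F_A^0\subseteq S_A\subseteq F_A\qquad\text{for all }A\subsetneq[d].
\]
The forms indexed by $S_A$ therefore have the same span as those indexed by $F_A$. Every form in this span vanishes at $a^A$. Hence
\[
F_A=\big\{B:L_B\in\operatorname{span}\{L_{B'}:B'\in S_A\}\big\}.
\]
Thus the structure determines all $2^d-1$ families, and different choices of the families give different structures.
\end{proof}

\section{General unfaithful probability distributions in binary causal DAGs}

The upper bound of \S2 and the construction of \S3 now give the main result.

\begin{theorem}\label{main}
Let $2\le d\le n-1$, where $d$ may depend on $n$.
\begin{enumerate}
\item[(1)] There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $d$,
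\[
c\,2^d(n-d)^2\le\log U_+(n,d)\le\log U(n,d)\le\log N(n,d)\le37\cdot2^d(n-d)^2.
\]
\item[(2)] If $(n-d)/\log n\to\infty$, then
\[
(1-o(1))(2^d-1)(n-d)^2\le\log U(n,d)\le\log N(n,d)\le(1+o(1))\,2^d(n-d)^2,
\]
and
\[
\log U_+(n,d)\ge(1-o(1))\Big(1-\frac1d\Big)^2(2^d-1)(n-d)^2.
\]
\item[(3)] If $(n-d)/\log n\to\infty$ and $d\to\infty$, then
\[
\log U_+(n,d)\sim\log U(n,d)\sim\log N(n,d)\sim2^d(n-d)^2.
\]
\end{enumerate}
Each lower bound is attained by distributions that are all Markov to one DAG.
\end{theorem}

\begin{proof}
Recall that $t=n-d$. Sum the bound of Theorem \ref{upper} over all DAGs of in-degree at most $d$. By Lemma \ref{few},
\[
\log N(n,d)\le2^d(t+1)\min\{t+1+2\log n,\ 6(t+2)\}+o(2^dt^2),
\]
uniformly in $d$. Since $6(t+1)(t+2)\le36t^2$, this gives the upper bound in (1). If $t/\log n\to\infty$, then $(t+1)(t+1+2\log n)\sim t^2$, which gives the upper bound in (2).

For the lower bounds, first let $t\ge3$. A network with fewer than $n$ vertices can be completed by isolated uniform binary variables, and different structures remain different. Apply Theorem \ref{lower} with $\rho=1$ and $m=t-3$. Discarding the faithful structures by Lemma \ref{few} gives
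\begin{equation}\label{lowU}
U(n,d)\ge h(t-3)^{2^d-1}-(3n)^{dn}.
\end{equation}
Next take $\rho=\frac12$ and $m=\lfloor(t-3)(1-1/d)\rfloor$. Then $m+k=\lceil md/(d-1)\rceil\le t-3$, so the network has at most $n$ vertices. In the same way,
\begin{equation}\label{lowP}
U_+(n,d)\ge h(m)^{2^d-1}-(3n)^{dn}.
\end{equation}

Here $m\ge(t-4)/2$. By the first part of Lemma \ref{sums}, there is an absolute constant $c_0>0$ such that $\log h(m)$ and $\log h(t-3)$ are at least $c_0t^2$ for all $t\ge3$. By Lemma \ref{few}, in each of \eqref{lowU} and \eqref{lowP} the subtracted term is then at most half of the first term for large $n$, uniformly in $d$. So \eqref{lowP} proves the lower bound in (1) for $t\ge3$.

For $t\in\{1,2\}$ one has $U_+(n,d)\ge U_+(n,n-3)$ and $2^dt^2\le9\cdot2^{n-3}$. The lower bound in (1) therefore follows from the case $t=3$.

If $t\to\infty$, then $m\sim(1-1/d)t$ uniformly in $d\ge2$. Applying the second part of Lemma \ref{sums} to \eqref{lowU} and \eqref{lowP} gives the two lower bounds in (2). Finally, (3) follows from (2), because $(1-1/d)^2(2^d-1)\sim2^d$ as $d\to\infty$.
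\end{proof}

\section{Discussion}

With one parent per vertex, every positive binary distribution is faithful to some DAG \citep{Becker}. With two parents, each factor of the distribution involves at most a triple, and Theorem \ref{main} gives
\[
2^{(3-o(1))n^2}\le U(n,2)\le2^{(4+o(1))n^2}.
\]
A sparse DAG is described by $O(n\log n)$ bits. In the worst case, a method that must report all independences of such a network without assuming faithfulness needs of order $n^2$ bits, even for positive distributions.

Richer graphs do not remove this gap as $d$ grows. There are $2^{O(n^2)}$ graphs on the $n$ variables with a bounded number of edge types, whereas $2^d(n-d)^2\ge2^dn^2/(d+1)^2$. So once $d$ exceeds a constant, any such class represents a vanishing fraction of the structures counted by $U_+(n,d)$. This extends the counting argument of \citet{Studeny} from unrestricted discrete distributions to positive binary networks of bounded in-degree.

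Two questions are not settled here. For fixed $d$, the leading constant of $\log U(n,d)/n^2$ is only located between $2^d-1$ and $2^d$, and the interval for $U_+(n,d)$ is wider. For $n-d=O(\log n)$, the order of the logarithm is determined but its leading constant is not.

\begin{thebibliography}{99}

\bibitem[Becker et al.(2000)]{Becker}
A. Becker, D. Geiger and C. Meek. Perfect tree-like Markovian distributions. In \emph{Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence}, 19--23, 2000.

\bibitem[Boege(2025)]{Boege}
T. Boege. On the Intersection and Composition properties of conditional independence. arXiv:2504.11978, 2025.

\bibitem[Heintz(1983)]{Heintz}
J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science}, 24:239--277, 1983.

\bibitem[Kleitman and Winston(1982)]{KW}
D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41:167--172, 1982.

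\bibitem[Liu(2025)]{Liu}
J. Liu. Unfaithful probability distributions in binary triple of causality directed acyclic graph. arXiv:2501.18337, 2025.

\bibitem[Mat\'u\v s(1999)]{Matus99}
F. Mat\'u\v s. Conditional independences among four random variables III: final conclusion. \emph{Combinatorics, Probability and Computing}, 8:269--276, 1999.

\bibitem[Mat\'u\v s(2018)]{Matus18}
F. Mat\'u\v s. On patterns of conditional independences and covariance signs among binary variables. \emph{Acta Mathematica Hungarica}, 154:511--524, 2018.

\bibitem[Meek(1995)]{Meek}
C. Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence}, 411--418, 1995.

\bibitem[Nelson(2018)]{Nelson}
P. Nelson. Almost all matroids are nonrepresentable. \emph{Bulletin of the London Mathematical Society}, 50:245--248, 2018.

\bibitem[Odlyzko(1988)]{Odlyzko}
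A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{Journal of Combinatorial Theory, Series A}, 47:124--133, 1988.

\bibitem[Pearl(1988)]{Pearl}
J. Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem[R\'onyai et al.(2001)]{RBG}
L. R\'onyai, L. Babai and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{Journal of the American Mathematical Society}, 14:717--735, 2001.

\bibitem[Sadeghi(2017)]{Sadeghi}
K. Sadeghi. Faithfulness of probability distributions and graphs. \emph{Journal of Machine Learning Research}, 18(148):1--29, 2017.

\bibitem[\v Sime\v cek(2026)]{Simecek}
P. \v Sime\v cek. Conditional-independence structures of four binary variables. arXiv:2612.43101, 2026.

\bibitem[Spirtes et al.(2000)]{SGS}
P. Spirtes, C. Glymour and R. Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

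\bibitem[Studen\'y(2005)]{Studeny}
M. Studen\'y. \emph{Probabilistic Conditional Independence Structures}. Springer, 2005.

\bibitem[Zuev(1989)]{Zuev}
Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. \emph{Soviet Mathematics Doklady}, 39:512--513, 1989.

\end{thebibliography}
\end{document}
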